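# Long-Run Impact of Fair Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness criteria are imposed one round at a time, but they are meant to help over many rounds. Liu, Dean, Rolf, Simchowitz and Hardt (2018) characterized their impact after a single round. We study the infinite horizon. Individuals may respond to selection in an arbitrary, unknown and history-dependent way, while rejection leaves them unchanged.

The answer depends on the score to which the criterion is applied. If the score is the true probability of success, it is undecidable whether repeatedly enforcing equal opportunity helps or harms the protected group. Our main result is that a different score removes the difficulty. Under this score, myopic decisions subject to demographic parity, equal opportunity with fixed base rates, or any of a broad class of constraints converge. The one-step model predicts their limit to within $\varepsilon$, and the limit is nearly as good as the best far-sighted policy in any given class $\mathcal H$. One score serves all of these criteria. It can be learned without a model of the dynamics from $O(\varepsilon^{-2}\log(|\mathcal H|/\varepsilon))$ individuals per group, whatever the time horizon.

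## 1 Introduction

A fairness criterion constrains one round of decisions, yet its purpose is to help people over many rounds. A borrower who receives a loan comes back with a longer record and different prospects. The bank then applies the same criterion to a population that its own decisions have changed.

Liu et al. (2018) analyzed the first step of this process. Their *outcome curve* shows when demographic parity or equal opportunity improves a group's position and when it causes harm. They set repeated application aside, argued that impact cannot be foreseen without a careful outcome model, and asked how robust outcome optimization is to errors in that model. Simulations later showed that one-step conclusions can fail when the model is iterated (D'Amour et al., 2020). Much of the subsequent work has therefore turned to particular dynamical models or to reinforcement learning.

We keep lending as the running example. Borrowers enter and leave a market, and each loan may change a borrower's features and ability to repay in any way. A credit bureau assigns scores. In every round a bank maximizes that round's predicted profit subject to a fairness constraint.

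Does this process settle down? Can its effect be foreseen without knowing the dynamics? Can a static criterion match a far-sighted planner? We show that all three answers are yes if the bureau trains its score appropriately.

### 1.1 Contributions

We introduce *long-run scores*. Such a score never increases along a borrower's record, is calibrated on average over the borrower's time in the market, and does not undervalue any lending plan in a benchmark class $\mathcal H$.

1. **Long-run scores can be learned without a model** (Theorem 3.1). They exist for every population and every $\mathcal H$. Up to a logarithm, the sample size is that of ordinary classification. No Markov, monotonicity or realizability assumption is made on the population.

2. **With a long-run score, static fairness is optimal in the long run** (Theorem 3.2). This holds for any number of groups, any past lending history, and a broad class of concave objectives and convex constraints.
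   - Myopic decisions converge to a fixed threshold policy.
   - The one-step outcome curve gives the long-run impact to within $\varepsilon$.
   - The limit competes with every mixture of plans in $\mathcal H$. If $\mathcal H$ contains all plans, it competes with every policy.

3. **With the usual score, long-run impact is undecidable** (Theorem 3.6). There is one finite, fully known lending model in which no algorithm can tell from the initial population whether equal opportunity causes improvement or harm.

4. **The guarantees extend** to finite populations, with a rate, and to overlapping subgroups (Section 4).

### 1.2 Related work

Mouzannar et al. (2019) and Zhang et al. (2020) analyze repeated fairness constraints when qualification is binary. Jabbari and Wang (2026) bound the price of fairness in a multi-step version of the model of Liu et al., under conditions on the success probabilities. Wen et al. (2021) and Yin et al. (2023) design far-sighted fair policies for finite or linear Markov decision processes. Aminian et al. (2025) show that adjusted Gittins indices solve Markovian search problems with known dynamics under constraints that hold in expectation.

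In performative prediction, retraining converges when feedback is weak (Perdomo et al., 2020; Brown et al., 2022). Farina and Perdomo (2026) obtain stability, though not optimality, under arbitrary feedback.

Our definition draws on two traditions. In bandit theory, the running minimum of the Gittins index turns an arm into a deteriorating one, for which greedy play of one arm at a time is optimal (Gittins, 1979; Weber, 1992; El Karoui and Karatzas, 1993). A long-run score is a learnable relaxation of that running minimum. When many arms are played at once, optimality results for priority rules usually assume that the dynamics converge (Weber and Weiss, 1990; Verloop, 2016). Here convergence is proved.

The second tradition is omniprediction, in which one predictor serves many objectives and constraints (Hébert-Johnson et al., 2018; Gopalan et al., 2022; Hu et al., 2023). Kim and Perdomo (2023) let a single decision affect the outcome. Our learning algorithm adapts that of Okoroafor et al. (2025), who combine calibration at thresholds with multiaccuracy. The new point is that one-sided tests can be passed by a score that is monotone along records, and that this monotonicity controls the feedback loop. To our knowledge, Theorems 3.1 and 3.2 give the first guarantee of convergence and long-run optimality for static fairness criteria under arbitrary responses to selection.

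The undecidability proof starts from Siegelmann and Sontag (1995). Folding a network into one neuron with delays appears in Stelzer et al. (2021), with weights that vary in time. Our weights must be constant and of one sign.

### 1.3 Discussion

The usual score asks whether the next loan will be repaid. A long-run score asks what repayment rate can be sustained by continuing to lend. It credits a borrower in advance for the improvement that lending will bring, which is why it never needs to rise.

The positive result has limits. We assume that rejection has no effect, that individuals do not influence each other's responses, and that the distribution of entrants is fixed. The training data come from a trial in which participants are never refused, although the size of the trial does not grow with the population or the horizon. The score uses a lottery number drawn once per person. Finally, a fairness criterion can still cause harm under a long-run score. That harm can be read off in advance and excluded by one more static constraint (Corollary 3.5).

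## 2 Problem Setting

There are $J$ groups with population shares $g_j>0$. Each group is a continuum, normalized to mass one. An individual in group $j$ has a *type*
$$\omega=(X_1,Y_1,X_2,Y_2,\dots),$$
drawn from an arbitrary distribution $\mathcal D_j$. Here $X_k$ is what is observed before their $k$-th loan, and $Y_k\in\{0,1\}$ indicates whether that loan is repaid. The group is part of $X_1$. After $k-1$ loans, the individual presents the *record* $R_k=(X_1,Y_1,\dots,Y_{k-1},X_k)$.

**Assumption 1 (Rejection and turnover).** A rejected individual keeps their record and type. After each round, each individual independently leaves with probability $\delta\in(0,1]$ and is replaced by a fresh draw from $\mathcal D_j$. We write $\gamma=1-\delta$.

The institution selects each individual with a probability that may depend on anything observed so far. Its decisions in rounds $t\le0$ are arbitrary. In round $t$, let $\beta_j^t$ be the mass of group $j$ that is selected and $G_j^t$ the mass that is selected and repays. We call $(\beta,G)\in\mathbb R^{2J}$ the *rates*. The institution's utility and the outcome for group $j$ are
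$$\mathcal U=\sum_j g_j\,(G_j-\kappa\beta_j),\qquad \Delta_j=G_j-\kappa_0\beta_j .$$
The constants $0<\kappa_0<\kappa<1$ are the repayment rates at which borrower and bank break even. Up to scaling, these are the affine utility and outcome functions of Liu et al., with $\Delta_j$ read as a change in well-being. Following them, we call $\Delta_j>0$ *improvement* and $\Delta_j<0$ *active harm*.

**Example 2.1 (Credit scores).** In a *finite score model*, $(X_k)$ is a Markov chain on a finite subset of $(0,1)$, apart from the group label. The transition matrix is the same for all groups, and loan $k$ is repaid with probability $X_k$. The *usual score* is $X_k$ itself. For $\delta=1$ this is the one-step model.

**Example 2.2 (Measurement error).** Each borrower has a hidden financial state, which responds to loans according to rules that differ from person to person. The features $X_k$ are noisy measurements of it, with a bias that may depend on the group.

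### 2.1 Long-Run Scores and the Outcome Curve

Draw $\omega\sim\mathcal D_j$ and an independent $K$ with $\Pr(K=k)=\delta\gamma^{k-1}$. Put $(R,Y)=(R_K,Y_K)$, and write $\mathbb E_j$ for the expectation. We call $(R,Y)$ a *trial sample*. It is the last loan of a person who is selected in every round until they leave.

**Definition 2.1 (Plans).** A *plan* is a map $h$ from records to $\{0,1\}$ with $h(R_{k+1})\le h(R_k)$. It lends until the first record with $h=0$, and never again.

For example, any classifier gives the plan that lends until the classifier first objects. If a plan has always been followed, the rates of group $j$ are $(\mathbb E_j[h],\mathbb E_j[hY])$. For a class $\mathcal H$ of plans, the set of *benchmarks* is
$$\mathcal B(\mathcal H)=\prod_j\ \overline{\mathrm{conv}}\,\big\{(\mathbb E_j[h],\mathbb E_j[hY]):h\in\mathcal H\big\}.$$

A *score* $s$ maps records to $[0,1]$. It may also use an independent lottery number drawn at entry. We append this number to the record, and $\mathbb E_j$ averages over it.

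**Definition 2.2 (Long-run score).** A score $s$ is an *$(\mathcal H,\varepsilon)$ long-run score* if, for every group $j$,

- **(S1)** $s(R_{k+1})\le s(R_k)$ always, and the law $\pi_j$ of $s(R)$ has no atoms;
- **(S2)** $\big|\mathbb E_j[(Y-s)\mathbf 1\{s>v\}]\big|\le\varepsilon$ for every $v\in\mathbb R$;
- **(S3)** $\mathbb E_j[(Y-s)h]\le\varepsilon$ for every $h\in\mathcal H$.

Condition (S3) must be one-sided. If loans make borrowers more reliable, a two-sided version would force the score to rise.

The *one-step instance* of $s$ is the static problem with score distributions $\pi_j$ in which score $x$ succeeds with probability $x$. Its achievable rates form the compact convex set
$$\mathcal K=\big\{(\mathbb E_j[a],\mathbb E_j[as])_j\ :\ a\text{ maps records to }[0,1]\big\}.$$
If $Q_j$ is the upper quantile function of $\pi_j$, its *outcome curve* is the concave function
$$\widehat\Delta_j(\beta)=\int_0^\beta\big(Q_j(u)-\kappa_0\big)\,du .$$

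### 2.2 Decision Rules and Fairness Criteria

**Definition 2.3 (Decision rule).** A *decision rule* is a concave, upper semicontinuous function $F:\mathbb R^{2J}\to[-\infty,\infty)$ of the rates. The value $-\infty$ encodes constraints. For each $j$ we require one of two properties:

- raising $G_j$ from any point where $F$ is finite strictly raises $F$; or
- lowering $\beta_j$ from any such point strictly raises $F$.

The rule is *regular* if it is finite at some interior point of $\mathcal K$.

The three standard rules all maximize $\mathcal U$.

- **MaxUtil** has no constraint.
- **DemParity** requires $\beta_1=\dots=\beta_J$.
- **EqOpt** requires $G_1/Z_1=\dots=G_J/Z_J$, where $Z_j=\mathbb E_j[s]$.

Thus EqOpt measures repaid loans against a *fixed base rate*, the predicted repayment rate if nobody were ever refused. One can instead use the *current base rate*, the group's mean score in the current round. Our positive result concerns the first version. Our negative result holds for both.

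Under (S1) all three rules are regular. Indeed, $\mathcal K$ has nonempty interior and is symmetric about the rates of $a\equiv\frac12$, which satisfy each constraint. Definition 2.3 also covers convex penalties on the disparity, capacity limits, and outcome maximization under a profit constraint.

Let $\widehat G_j^t$ be the total score of those selected from group $j$ in round $t$. An institution is *myopic* if, in every round $t\ge1$, it maximizes $F(\beta^t,\widehat G^t)$ on the current population, breaking ties arbitrarily. It treats the score as a repayment probability and ignores the future.

## 3 Results

The theorems are proved in Section 6, and the remaining statements in Appendix B.

### 3.1 Prospects of Long-Run Scores

**Theorem 3.1 (Long-run scores can be learned).** Let $\varepsilon,\eta\in(0,1)$, and let the distributions $\mathcal D_j$ be arbitrary.

(a) An $(\mathcal H,\varepsilon)$ long-run score exists for every class $\mathcal H$, including the class of all plans. In each group it is a function of the lottery number and of $O(\varepsilon^{-2})$ plans from $\mathcal H$.

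(b) For finite $\mathcal H$, an algorithm outputs such a score with probability at least $1-\eta$ from
$$n=\Big\lceil\frac{32}{\varepsilon^2}\,\ln\frac{J\,(|\mathcal H|+12/\varepsilon)}{\eta}\Big\rceil$$
trial samples per group.

(c) If $\mathcal H$ has VC dimension $d$, then $O\big(\varepsilon^{-2}(d\log\frac2\varepsilon+\log\frac{2J}\eta)\big)$ samples per group suffice. Order $d/\varepsilon^2$ samples are necessary even when $\delta=1$.

These bounds do not involve the horizon $1/\delta$, and the score does not depend on $\kappa$, $\kappa_0$ or the decision rule. We now state the main result.

**Theorem 3.2 (Static fairness is optimal in the long run).** Let $s$ be an $(\mathcal H,\varepsilon)$ long-run score and $F$ a regular decision rule. The one-step instance has an almost surely unique optimal policy, of the form $a^*=\mathbf 1\{s>v_j\}$ in group $j$. Let $(\beta^*,\widehat G^*)\in\mathcal K$ be its rates. For a myopic institution and any past history, the following hold.

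(a) *Convergence.* As $t\to\infty$, we have $\beta_j^t\to\beta_j^*$ and $G_j^t\to G_j^\infty:=\mathbb E_j[a^*Y]$. More generally, let $f(\omega,k)$ be any bounded measure of the effect of a $k$-th loan. Its total over the loans to group $j$ in round $t$ tends to $\mathbb E_j[a^*f(\omega,K)]$.

(b) *Foresight.* For every $j$, $|G_j^\infty-\widehat G_j^*|\le\varepsilon$.

(c) *Optimality.* For every $(\beta,G)\in\mathcal B(\mathcal H)$ and every $G'$ with $0\le G'_j\le(G_j-\varepsilon)_+$,
$$F(\beta^*,\widehat G^*)\ \ge\ F(\beta,G').$$

A planner could vary its policy over time, or return to people it once refused. Neither helps.

**Proposition 3.3 (Plans suffice).** Let $\mathcal H$ be the class of all plans. Under any policy, every limit point of the time-averaged rates lies in $\mathcal B(\mathcal H)$.

Write $\Delta_j^\infty$ and $\mathcal U^\infty$ for the true outcomes and utility at the limit in Theorem 3.2.

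**Corollary 3.4 (The outcome curve describes the long run).** For every regular rule,
$$\big|\Delta_j^\infty-\widehat\Delta_j(\beta_j^*)\big|\le\varepsilon .$$
Every benchmark satisfies $\Delta_j\le\widehat\Delta_j(\beta_j)+\varepsilon$. Under MaxUtil, $\Delta_j^\infty\ge-\varepsilon$.

The regimes of improvement and harm on the one-step curve of a long-run score are therefore the long-run regimes, up to $\varepsilon$. The next corollary spells out optimality for particular rules.

**Corollary 3.5 (Myopic fairness matches far-sighted fairness).**

(a) DemParity gives exactly equal selection rates in every round. Its utility $\mathcal U^\infty$ is at most $2\varepsilon$ below that of any benchmark with equal selection rates.

(b) Add the constraints $G_j-\kappa_0\beta_j\ge-\varepsilon$ to DemParity. Then $\Delta_j^\infty\ge-2\varepsilon$ for all $j$. Moreover, $\mathcal U^\infty$ is at most $2\varepsilon$ below the utility of any benchmark with equal selection rates and no active harm.

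(c) Suppose $\underline Z=\min_j\mathbb E_j[Y]>0$. Under EqOpt, the true positive rates $G_j^\infty/\mathbb E_j[Y]$ differ by at most $4\varepsilon/\underline Z$. Moreover, $\mathcal U^\infty$ is at most $4\varepsilon/\underline Z$ below the utility of any benchmark with equal true positive rates.

(d) For a single group, consider the rule that maximizes $\Delta$ subject to $\mathcal U\ge b-\varepsilon$, and suppose it is regular. Then $\mathcal U^\infty\ge b-2\varepsilon$, and $\Delta^\infty$ is at most $2\varepsilon$ below the outcome of any benchmark with $\mathcal U\ge b$.

Under Assumption 1, part (d) answers the robustness question of Liu et al. Outcome optimization needs no correctly specified model, and it tolerates arbitrary errors in the features.

### 3.2 Pitfalls of the Usual Score

A perfectly accurate repayment probability satisfies (S2) and (S3) with $\varepsilon=0$. It need not satisfy (S1), and without (S1) no general prediction is possible.

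**Theorem 3.6 (The long-run impact of EqOpt is undecidable).** Fix a rational $\delta\in(0,1)$ and either version of EqOpt. There are a two-group finite score model with rational parameters, a constant $\Delta_0>0$, and a computable map from binary words to finite rational lending histories, with the following property.

Starting from such a history, a myopic institution that uses the usual score has a unique optimal policy in every round. The outcome of the protected group $\mathsf A$ satisfies
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Delta_{\mathsf A}^t=\begin{cases}-\Delta_0&\text{if a fixed universal Turing machine halts on the word,}\\ +\Delta_0&\text{otherwise.}\end{cases}$$
MaxUtil gives $\Delta_{\mathsf A}^t=0$ in every round.

Hence no algorithm decides whether EqOpt causes active harm, or whether it serves the protected group better than MaxUtil. The theorem uses a continuum population and exact arithmetic. It rules out a general computable characterization, and says nothing about typical instances.

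## 4 Relaxations of the Model

### 4.1 Finite populations

Suppose each group has $N$ members. The institution chooses selection probabilities that maximize $F$ on the members present. If no choice is feasible, it may act arbitrarily.

**Proposition 4.1 (Finite populations and horizons).** In the setting of Theorem 3.2, suppose each $\pi_j$ has a bounded density, as it does for the scores of Theorem 3.1. The expected rates, averaged over rounds $1,\dots,T$, are within
$$C\Big(\frac1{\delta T}+\frac1{\sqrt N}\Big)^{1/2}$$
of $(\beta^*,G^\infty)$. The constant $C$ depends only on $F$ and $\pi_1,\dots,\pi_J$.

### 4.2 Outcomes within groups

An improvement in a group's mean can hide harm to some of its members. Let $\mathcal S$ be a finite family of possibly overlapping subgroups, each determined by $X_1$.

**Proposition 4.2 (Subgroups).** Replace $12/\varepsilon$ by $12(|\mathcal S|+1)/\varepsilon$ in Theorem 3.1(b). The score can then be learned so that, for every regular rule and every $S\in\mathcal S$, the limiting contribution of $S$ to $\Delta_j$ is within $\varepsilon$ of $\mathbb E_j[\mathbf 1_S\,a^*(s-\kappa_0)]$. In particular, it is at least $-\varepsilon$ whenever $v_j\ge\kappa_0$.

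## 5 Optimality of Threshold Policies

Three lemmas connect the repeated process to the one-step instance. The first describes any policy by what it does to each *cohort*, the mass $\delta$ of individuals who enter in a given round. For a function $f(\omega,k)$, let $f_j^t$ be its total over the loans made to group $j$ in round $t$.

**Lemma 5.1 (Cohorts follow randomized plans).** Under any policy, each cohort $c\ge1$ has a map $a^c$ from records to $[0,1]$, non-increasing along records, with the following property. For bounded $f$, the total of $f$ over all loans to cohort $c$ in group $j$ equals $\mathbb E_j[a^cf]$. Consequently,
$$\Big|\sum_{t=1}^Tf_j^t-\sum_{c=1}^T\mathbb E_j[a^cf]\Big|\le\frac{2\gamma}{\delta}\,\|f\|_\infty.\tag{1}$$

*Proof.* Follow a member of cohort $c$ as if they never left. Their $k$-th loan is made in round $c+k-1+d_k$, where the *delay* $d_k\in\{0,1,\dots,\infty\}$ counts earlier rejections. Delays are non-decreasing in $k$.

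Until loan $k$ is made, the institution sees nothing of $\omega$ beyond $R_k$. The conditional law of $d_k$ given $\omega$ therefore depends only on $R_k$. Define
$$a^c(R_k)=\mathbb E[\gamma^{d_k}\mid\omega],$$
with $\gamma^0=1$ and $\gamma^\infty=0$. This is non-increasing in $k$.

The individual stays long enough to receive loan $k$ with probability $\gamma^{k-1+d_k}$. The cohort's total is thus
$$\sum_k\delta\gamma^{k-1}\,\mathbb E\big[a^c(R_k)f(\omega,k)\big]=\mathbb E_j[a^cf].$$

The two sums in (1) differ only through loans to cohorts $c\le0$ after round $0$, and loans to cohorts $c\le T$ after round $T$. Each set of loans has mass at most $\sum_{i\ge1}\gamma^i=\gamma/\delta$. ∎

The second lemma solves the one-step instance.

**Lemma 5.2 (Thresholds are optimal).** Assume (S1), let $F$ be regular, and let $z^*$ maximize $F$ on $\mathcal K$. There is a linear function $\ell(\beta,G)=\sum_j(\lambda_jG_j-\mu_j\beta_j)$ such that
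$$F(z)-F(z^*)\le\ell(z)-\ell(z^*)\qquad\text{for all }z\in\mathbb R^{2J}.\tag{2}$$
The function $r_j=\lambda_js-\mu_j$ is nonzero almost surely. The optimal policy is almost surely $a^*=\mathbf 1\{r_j>0\}$, and it is a threshold policy.

*Proof.* A maximizer exists by compactness. The domain of $F$ meets the interior of $\mathcal K$, so its relative interior does too. By Rockafellar (1970, Theorem 27.4), $F$ has a supergradient $\ell$ at $z^*$ such that $z^*$ maximizes $\ell$ on $\mathcal K$. This gives (2).

Apply (2) after raising $G_j$ or lowering $\beta_j$. By Definition 2.3, either $\lambda_j>0$ or $\mu_j>0$. If $\lambda_j>0$, put $v_j=\mu_j/\lambda_j$. Then $r_j>0$ exactly when $s>v_j$, and $r_j\neq0$ almost surely because $\pi_j$ has no atoms. Otherwise $r_j<0$ everywhere, and we put $v_j=1$.

By (2), every maximizer of $F$ on $\mathcal K$ also maximizes $\ell$ there. A policy $a$ has $\ell$-value $\sum_j\mathbb E_j[r_ja]$, which is maximized only by $a^*$. ∎

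The third lemma is where monotonicity of the score is used. Past decisions can never leave the institution with worse predicted options than it has in the one-step instance.

**Lemma 5.3 (Every round dominates the one-step instance).** Assume (S1). In every round and for every $z\in\mathcal K$, some selection policy on the current population has $F(\beta^t,\widehat G^t)\ge F(z)$.

*Proof.* Pick a random current member of group $j$. Let $K$ be the number of rounds they have been present, including this one. Departures do not depend on types or decisions, so $(\omega,K)$ has the law of Section 2.1. Their current record is $R_I$ for some $I\le K$, and (S1) gives $s(R_I)\ge s(R_K)$.

Let $a$ achieve $z$. Select a person whose current score is $x$ with probability $\mathbb E[a(R_K)\mid s(R_I)=x]$. The selection rate is $\mathbb E_j[a]$, and the total score selected is
$$\mathbb E\big[a(R_K)\,s(R_I)\big]\ge\mathbb E_j[as].$$
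If $F$ increases in $G_j$, keep this policy. Otherwise scale it down until the total score equals $\mathbb E_j[as]$, which can only lower $\beta_j$. Doing so in every group gives rates with value at least $F(z)$. ∎

In particular, the myopic problem is always feasible. Its maximum is attained, again by compactness.

## 6 Proofs of Main Theorems

### 6.1 Convergence and Optimality

*Proof of Theorem 3.2.* Lemma 5.2 gives the statement about $a^*$, with $z^*=(\beta^*,\widehat G^*)$.

**Cohorts converge.** By Lemma 5.3, a myopic institution has $F(\beta^t,\widehat G^t)\ge F(z^*)$ in every round. By (2),
$$\ell(\beta^t,\widehat G^t)\ \ge\ \ell(z^*)=\sum_j\mathbb E_j[r_ja^*].\tag{3}$$
The left side is the sum over groups of the total of $r_j$ over that round's loans. Sum (3) over $t\le T$ and apply (1). Since $r_j(a^*-a^c)=|r_j|\,|a^*-a^c|$, we obtain
$$\sum_{c=1}^T\sum_j\mathbb E_j\big[\,|r_j|\,|a^c-a^*|\,\big]\le\frac{2\gamma}{\delta}\sum_j\|r_j\|_\infty.\tag{4}$$
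The right side does not depend on $T$, so the terms tend to zero.

Fix $j$ and put $e_c=\mathbb E_j|a^c-a^*|$. For every $u>0$,
$$e_c\le{\Pr}_j(|r_j|\le u)+\frac1u\,\mathbb E_j\big[\,|r_j|\,|a^c-a^*|\,\big].\tag{5}$$
Let $c\to\infty$ and then $u\to0$. As $r_j\ne0$ almost surely, $e_c\to0$.

**Rounds converge.** Let $b^c(R_k)=\Pr(d_k=0\mid\omega)$, with $d_k$ as in Lemma 5.1. Then
$$b^c\le a^c\le b^c+\gamma(1-b^c),$$
and so $1-b^c\le(1-a^c)/\delta$. Considering $a^*=0$ and $a^*=1$ separately gives
$$\mathbb E_j|b^c-a^*|\le e_c/\delta,\qquad\mathbb E_j[a^c-b^c]\le e_c/\delta .$$
The second quantity is the total mass of delayed loans to cohort $c$.

Fix $k$, and consider the contribution of cohort $c=t-k+1$ to $f_j^t$. Its undelayed loans in round $t$ are exactly its undelayed $k$-th loans. They contribute $\delta\gamma^{k-1}\mathbb E[b^c(R_k)f(\omega,k)]$. Its delayed loans contribute at most $\|f\|_\infty e_c/\delta$ in absolute value. As $t\to\infty$, the contribution therefore tends to $\delta\gamma^{k-1}\mathbb E[a^*(R_k)f(\omega,k)]$.

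The contribution is always bounded by $\delta\gamma^{k-1}\|f\|_\infty$. Dominated convergence over $k$ gives $f_j^t\to\mathbb E_j[a^*f]$. The choices $f=1$ and $f=Y_k$ give the rates, which proves (a).

**Foresight.** We have $G_j^\infty-\widehat G_j^*=\mathbb E_j[(Y-s)\mathbf 1\{s>v_j\}]$, so (b) follows from (S2).

**Optimality.** Let $(\beta,G)\in\mathcal B(\mathcal H)$. By (S3), and because $\mathcal K$ is a product of compact convex sets, there is a point
$$(\beta,\widehat G)\in\mathcal K\quad\text{with}\quad\widehat G_j\ge(G_j-\varepsilon)_+\ \text{ for all }j.\tag{6}$$
In particular $\widehat G_j\ge G'_j$. In groups where $F$ increases in $G_j$, keep $(\beta_j,\widehat G_j)$. In the others, scale this pair down until its second coordinate is $G'_j$. The resulting point lies in $\mathcal K$ and has value at least $F(\beta,G')$. This proves (c). ∎

### 6.2 Learning a Long-Run Score

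We treat each group separately and drop the index $j$. Fix an integer $m\ge1$. For $\xi\in[0,m]$ and $l=0,\dots,m$, define the ramp
$$\phi_l(\xi)=\min\{1,(\xi-l+1)_+\}.$$
A *test* is one of the functions $\psi(R,\xi)=\pm\phi_l(\xi)$, or $\psi(R,\xi)=h(R)$ with $h\in\mathcal H$.

**Lemma 6.1 (Smoothing).** Let $\xi$ map records, possibly with a lottery number, to $[0,m]$, and be non-increasing along records. Suppose $\mathbb E[(Y-\xi/m)\,\psi(R,\xi)]\le\varepsilon'$ for every test $\psi$. Draw $U$ and $V$ at entry, independently and uniformly from $[0,1)$. Then
$$s=\frac{\lfloor\xi+U\rfloor+V}{m+1}$$
is an $(\mathcal H,\varepsilon'+2/m)$ long-run score with density at most $m+1$.

*Proof.* Monotonicity is inherited from $\xi$, and $V$ gives the density bound. Since $|s-\xi/m|\le2/m$, replacing $Y-s$ by $Y-\xi/m$ changes the expectations in (S2) and (S3) by at most $2/m$. This proves (S3).

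For (S2), note that $\Pr(\lfloor\xi+U\rfloor\ge l\mid\xi)=\phi_l(\xi)$. For $v\in[0,1)$, write $(m+1)v=l+u$ with $l$ an integer and $u\in[0,1)$. Then
$$\Pr(s>v\mid\xi,Y)=(1-u)\,\phi_l(\xi)+u\,\phi_{l+1}(\xi),$$
where $\phi_{m+1}=0$. For $v<0$ this probability is $\phi_0=1$, and for $v\ge1$ it is $0$. In all cases $|\mathbb E[(Y-\xi/m)\mathbf 1\{s>v\}]|\le\varepsilon'$. ∎

*Proof of Theorem 3.1(a).* We use the potential argument of Hébert-Johnson et al. (2018). Start with $\xi\equiv0$. While some test has $\mathbb E[(Y-\xi/m)\psi]>1/m$, replace $\xi$ by $\xi+\psi$, clipped to $[0,m]$.

The function $\xi$ stays integer-valued, because $\phi_l(\xi)=\mathbf 1\{\xi\ge l\}$ on integers. It also stays non-increasing along records. Adding a plan preserves this property, and both clipping and $\xi\mapsto\xi\pm\mathbf 1\{\xi\ge l\}$ are non-decreasing maps of the integers.

Each step lowers $\mathbb E(Y-\xi/m)^2$ by more than $2/m^2-1/m^2$. There are thus at most $m^2$ steps. Apply Lemma 6.1 with $m=\lceil3/\varepsilon\rceil$. ∎

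*Proof of Theorem 3.1(b).* Take $m=\lceil4/\varepsilon\rceil$, so there are $M\le|\mathcal H|+12/\varepsilon$ tests. Process the samples $(R^i,Y^i)$ in order. Before sample $i$ we define a function $\xi_i$, and test $\psi$ then earns the payoff
$$\big(Y^i-\xi_i(R^i)/m\big)\,\psi\big(R^i,\xi_i(R^i)\big)\in[-1,1].$$
Run exponential weights on these payoffs. The weighted average of the tests at step $i$ has the form
$$\Psi_i(R,\xi)=A_i(\xi)+H_i(R).$$
Here $A_i$ is continuous, and $H_i$ is a *nonnegative* combination of plans. Let $\xi_i(R)$ be the largest $\xi\in[0,m]$ with $\Psi_i(R,\xi)\ge0$, or $0$ if there is none.

Along a record $H_i$ is non-increasing, so the set $\{\xi:\Psi_i\ge0\}$ shrinks. Hence $\xi_i$ is non-increasing along records.

We claim that $(Y-\xi_i/m)\,\Psi_i(R,\xi_i)\le0$ for all $R$ and $Y$.

- If the set is empty, then $\xi_i=0$ and $\Psi_i<0$.
- If its largest element is $m$, then $\Psi_i\ge0$ and $Y-1\le0$.
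- Otherwise $\Psi_i(R,\xi_i)=0$ by continuity.

The weighted payoff is therefore never positive. Exponential weights has regret at most $\sqrt{2n\ln M}$ for payoffs in $[-1,1]$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). So every test has total payoff at most $\sqrt{2n\ln M}$.

The function $\xi_i$ depends only on earlier samples. Apply the Azuma–Hoeffding inequality and a union bound. With probability at least $1-\eta/J$, every test satisfies
$$\frac1n\sum_{i=1}^n\mathbb E\big[(Y-\xi_i/m)\,\psi(R,\xi_i)\big]\le2\sqrt{\frac{2\ln(JM/\eta)}n}\le\frac\varepsilon2,$$
where the expectation is over a fresh trial sample. Include a uniform index $i\in\{1,\dots,n\}$ in the lottery number, set $\xi=\xi_i$, and apply Lemma 6.1. ∎

*Proof of Theorem 3.1(c).* Draw $O(\varepsilon^{-1}(d\log\frac2\varepsilon+\log\frac{2J}\eta))$ records, and keep one plan for each pattern that $\mathcal H$ induces on them. Apply the $\varepsilon$-net theorem to symmetric differences. With probability at least $1-\eta/(2J)$, every plan in $\mathcal H$ differs from a kept plan on mass at most $\varepsilon/2$. By Sauer's lemma, the logarithm of the number kept is $O(d\log\frac2\varepsilon+\log\frac{2J}\eta)$. Now apply (b) to the kept plans, with $\varepsilon/2$ and $\eta/2$.

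For the lower bound take $\delta=1$, $J=1$ and $\kappa=\frac12$. The classification error of a policy is $\mathbb E[Y]-2\,\mathcal U$. By Theorem 3.2 for MaxUtil, $\mathbf 1\{s>\frac12\}$ has error within $4\varepsilon$ of the best in $\mathcal H$. For small $\varepsilon$ and $\eta$, this requires $\Omega(d/\varepsilon^2)$ samples. These standard facts are in Anthony and Bartlett (1999). ∎

### 6.3 Undecidability of EqOpt

The following lemma is proved in Appendix A.

**Lemma 6.2 (One recurrence is universal).** There are an integer $L\ge8$, rationals $c>0$, $w_1,\dots,w_L\ge\frac12$ and $\bar y_0>\bar y_1$, and a computable map from binary words to rational values $y_{1-L},\dots,y_0\in[0,c]$, with the following property. The sequence
$$y_t=\Big(c-\sum_{k=1}^Lw_k\,y_{t-k}\Big)_+\qquad(t\ge1)\tag{7}$$
has time average $\bar y_1$ if the universal machine halts on the word, and $\bar y_0$ otherwise.

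We build a market in which $y_t$ measures lending to the lowest score. Each such loan creates some better borrowers. They count toward the group's true positive rate in later rounds, and so displace later loans at the margin.

*Proof of Theorem 3.6.* **The model.** Put $W=\sum_kw_k\ge4$, $\nu=1/(8cW)$ and $\kappa=\frac12$. Group $\mathsf A$ has a *base* score $\zeta$, a *buffer* score $2\zeta$, and *rungs* with scores $\zeta\rho_1,\dots,\zeta\rho_L$. Half of its entrants start at the base and half at the buffer.

A loan at the buffer changes nothing. A loan at the base, or at a rung below $L$, moves the borrower up one rung with probability $p$ and to the base otherwise. A loan at rung $L$ moves the borrower to the base.

Let $q=\gamma p$. Define the numbers $\rho_k$ and a target true positive rate $\theta$ as follows.

- With current base rates, let $\theta=\frac23(1+\nu c)$ and $q^k\big((1-\theta)\rho_k+\theta\big)=w_k$.
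- With fixed base rates, let $q^k\rho_k=w_k$ and $\theta=(1+\nu c)\,\zeta/Z_{\mathsf A}$.

Choose a rational $p\le\frac12$ small enough that $2<\rho_1<\dots<\rho_L$. Then choose a rational $\zeta$ with $\zeta\rho_L<\frac14$. The fixed base rate $Z_{\mathsf A}$ is rational and at least $3\zeta/2$, and $\nu c\le\frac1{32}$. So in both cases $\theta$ is a rational number in $(0,1)$.

Group $\mathsf B$ has two scores, $\frac34$ and $\frac14$, which never change. A fraction $\theta/(3-2\theta)$ has the higher score. Selecting exactly those members gives true positive rate $\theta$.

**One round.** The past history makes no loans before round $1-L$. In each round $t$ from $1-L$ to $0$, it selects everyone on a rung and mass $\nu y_t$ at the base. We show by induction that the myopic institution continues this pattern, with $y_t$ given by (7).

In round $t$, rung $k$ holds mass $\nu q^ky_{t-k}$ and the buffer holds $\frac12$. The base holds at least $\frac12-\nu c$. Suppose the institution selects all rungs, mass $\nu y$ at the base, and all of the buffer except mass $\nu y'/2$. Then
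$$\frac{G^t_{\mathsf A}}\zeta=1+\nu\Big(y-y'+\sum_k\rho_kq^ky_{t-k}\Big),\qquad\frac{\text{mean score of }\mathsf A}{\zeta}=\frac32+\nu\sum_k(\rho_k-1)q^ky_{t-k}.$$
In either version, the true positive rate of $\mathsf A$ equals $\theta$ exactly when
$$y-y'=c-\sum_kw_k\,y_{t-k}.\tag{8}$$
Let $y$ and $y'$ be the positive and negative parts of the right side. Since $y\le c$ and $y'\le cW$, the required masses are available. At most one of $y$ and $y'$ is nonzero, so this is a threshold policy.

It remains to see that the institution chooses the rate $\theta$. At a given true positive rate, the threshold policy is the unique most profitable one in each group, because it makes the fewest loans. As a function of the common rate, profit has slope
$$\sum_jg_jZ_j\,(1-\kappa/x_j),$$
where $x_j$ is the marginal score and $Z_j$ is the base rate in use. Above $\theta$, both marginal scores are below $\kappa$, so the slope is negative. Below $\theta$, the slope is at least $g_{\mathsf B}/12-g_{\mathsf A}/(2\zeta)$. This is positive once we choose $g_{\mathsf A}$ small and rational. The unique optimum is therefore $\theta$, which completes the induction.

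**The outcome.** Let $\bar y$ be the time average of $y_t$. By (8), the time average of $y'$ is $(1+W)\bar y-c$. The average selection rate of $\mathsf A$ is thus
$$\bar\beta=\frac12+\frac{\nu c}2+\nu\bar y\Big(\sum_{k=0}^Lq^k-\frac{1+W}2\Big).$$
It is strictly decreasing in $\bar y$, because $q\le\frac12$ and $W\ge4$. The average $\bar G$ of $G^t_{\mathsf A}$ is $\theta$ times the average base rate. It is positive and non-decreasing in $\bar y$.

Let $(\bar\beta_0,\bar G_0)$ and $(\bar\beta_1,\bar G_1)$ be the values at $\bar y_0$ and $\bar y_1$. Then $0<\bar G_1/\bar\beta_1<\bar G_0/\bar\beta_0<\frac14$. The constant $\kappa_0$ plays no part in the decisions, so we may set
$$\kappa_0=\frac{\bar G_0+\bar G_1}{\bar\beta_0+\bar\beta_1}.$$
It lies strictly between the two ratios, and hence below $\kappa$. The average outcomes are $\Delta_0:=\bar G_0-\kappa_0\bar\beta_0>0$ and $\bar G_1-\kappa_0\bar\beta_1=-\Delta_0$. Finally, all scores in $\mathsf A$ are below $\kappa$, so MaxUtil selects nobody from $\mathsf A$. ∎

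## 7 A Worked Example

A small example shows what the change of score does under DemParity. Take two groups of equal size, with $\delta=0.1$, $\kappa=2/3$, $\kappa_0=0.6$, and no past loans.

Half of group $\mathsf B$ always repays, and the other half never does. Half of group $\mathsf A$ is *steady* and repays each loan independently with probability $0.5$. The other half is *improving*: these borrowers repay a first loan with probability $0.4$ and every later loan with certainty. All four kinds are observable.

With the usual score, the best common selection rate is $\frac12$. The bank fills it with steady borrowers in every round, and improving borrowers never get a first loan.

A long-run score gives improving borrowers the constant value $0.1\cdot0.4+0.9\cdot1=0.94$ and leaves the other scores unchanged, up to an arbitrarily small lottery term. The rate is again $\frac12$, but the bank now fills it with improving borrowers.

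| Score | Selection rate | Long-run $\Delta_{\mathsf A}$ | Long-run $\mathcal U$ |
|---|---|---|---|
| Usual | 0.5 | −0.05 | 0.042 |
| Long-run | 0.5 | +0.17 | 0.152 |

The same criterion, applied by the same myopic bank, moves from active harm to improvement and earns more profit.

## 8 Conclusion and Future Work

The long-run impact of a fairness criterion depends on the score as well as on the criterion. With exact repayment probabilities, even a perfect model may not reveal whether equal opportunity helps. With a long-run score, no model of the dynamics is needed. The process converges, the outcome curve predicts its limit, and the limit is nearly optimal.

Several questions remain open. We have not settled whether DemParity with the usual score always converges, nor whether Theorem 3.2 extends to current base rates. It would be valuable to learn long-run scores during ordinary lending, without a separate trial. The most important extension is to settings where rejection itself changes people. Our limiting policy never returns to anyone it has refused, so its rates would be unaffected. Our proofs of convergence and of Proposition 3.3, however, both use Assumption 1.

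## A Proof of Lemma 6.2

Let $\sigma$ clip each coordinate to $[0,1]$. We use the following result of Siegelmann and Sontag (1995).

> There are a rational affine map $\Lambda$ of $\mathbb R^n$, a distinguished coordinate, and a computable map from binary words to rational points of $[0,1]^n$, with this property. Along the orbit of $\sigma\circ\Lambda$ from that point, the distinguished coordinate is always $0$ if the universal machine does not halt on the word. It equals $1$ at some time if the machine halts.

### A.1 A network updated in sweeps

Add a *latch* coordinate, initially $0$. It is updated to the clipped sum of itself and the distinguished coordinate. It is always $0$ if the machine does not halt, and eventually always $1$ if it does.

Now use $\sigma(v)=v_+-(v-1)_+$ to split each step into two layers. The first computes the two positive parts, scaled into $[0,1]$. The second recombines them, with the latch last. Put two extra units in front: unit $1$ copies the latch, and unit $2$ is always zero.

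We obtain units $x_1,\dots,x_d\in[0,1]$, with $d\ge3$. They are updated in this order in repeated sweeps, using the most recent values:
$$x_i\leftarrow\Big(b_i+\sum_{j\ne i}A_{ij}x_j\Big)_+.\tag{9}$$
The coefficients are rational and do not depend on the word. The latch is $x_d$. Initially the second layer holds the encoded word, and all other units are zero.

Put $e(1)=d$, and $e(i)=1$ for $i\ge2$. When unit $i$ is updated, $x_{e(i)}$ equals the value that $x_d$ had at the start of the sweep.

### A.2 Folding the network into one sequence

Let $P=2^{d+3}$, $L=P-2$, and $t_i=4(2^i-1)$ for $0\le i\le d$. Let $M$ be a large integer and $c=M+2d$. Each period of $P$ rounds will perform one sweep, according to the following pattern.

| $t \bmod P$ | $y_t$ |
|---|---|
| $0$ | $M-x_d$ (the *clock*) |
| $t_i$, for $i\ge1$ | the new value of $x_i$ |
| $t_i+1$, for $i\ge1$ | $1-x_i$ |
| all other residues | $0$ |

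For $i\ne j$, let $D_{ij}=(t_i-t_j)\bmod P$. The integers $2^i-2^j$ are distinct and smaller than $2^d$ in absolute value. So the $D_{ij}$ are distinct multiples of $4$ in $[4,P-4]$. The blocks of lags $\{D_{ij}-2,\dots,D_{ij}+1\}$ are therefore disjoint and lie in $[2,L]$.

Let $B=4+\max|A_{ij}|$. For $i\ge1$, define
$$\alpha_i=\frac{c-b_i-\sum_{j\ne i}(B+A_{ij})}{M-1},\qquad\alpha_i'=\frac{c-1-(d-1)B}{M},$$
where the sum is over $1\le j\le d$. Both tend to $1$ as $M\to\infty$. Fix $M\ge2d+2$ so that all of them lie in $[\frac12,2]$. Assign the weights as follows, where $i,j\ge1$ and $i\neq j$.

| Lag | Weight |
|---|---|
| $1$ | $1$ |
| $D_{i0}$ | $\alpha_i$ |
| $D_{i0}+1$ | $\alpha'_i$ |
| $D_{ij}-1$ | $B+A_{ij}-\alpha_i\mathbf 1\{j=e(i)\}$ |
| $D_{ij}$ | $B$ |
| $D_{ij}+1$ | $B+\alpha'_i\mathbf 1\{j=e(i)\}$ |
| $D_{0d}$ and $D_{0d}+1$ | $3$ |
| $D_{02}-2$ | $c$ |
| all other lags | $2$ |

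Every weight is at least $\frac12$. Every weight outside the first three rows is at least $2$.

Define $y_{1-L},\dots,y_0$ by the pattern, using the initial values of the units. We show by induction that (7) continues the pattern. At time $t$, the sum in (7) contains the latest value at every residue except those of $t$ and $t+1$. Write $\Sigma$ for this sum.

**Case $t\equiv t_i$, $i\ge1$.** The clock, equal to $M-x_{e(i)}$, is at lag $D_{i0}$. For $j\ne i$, the values $x_j$ and $1-x_j$ are at lags $D_{ij}$ and $D_{ij}-1$. Hence
$$\Sigma=\alpha_i(M-x_{e(i)})+\sum_{j\ne i}\big(B+A_{ij}(1-x_j)\big)-\alpha_i(1-x_{e(i)})=c-b_i-\sum_{j\ne i}A_{ij}x_j .$$
So $y_t$ is the update (9).

**Case $t\equiv t_i+1$, $i\ge1$.** All those lags grow by one, and the new $x_i$ is at lag $1$. Hence
$$\Sigma=x_i+\alpha'_i(M-x_{e(i)})+(d-1)B+\alpha'_ix_{e(i)}=c-1+x_i,$$
and $y_t=1-x_i$.

**Case $t\equiv0$.** Each pair $(x_j,1-x_j)$ with $j<d$ contributes $2$. The last pair contributes $2+x_d$. So $y_t=M-x_d$.

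**Case $t\equiv1$.** The clock contributes $M-x_d$, and the pairs contribute $2d+1$. So $\Sigma\ge c$ and $y_t=0$.

**Case $t\equiv-1$.** The value $1-x_2=1$ is at lag $D_{02}-2$. So $\Sigma\ge c$ and $y_t=0$.

**All other cases.** The clock is at a lag in $[2,L]$ that is not of the form $D_{i0}$ or $D_{i0}+1$. So $\Sigma\ge2(M-1)\ge c$ and $y_t=0$.

This completes the induction. The values in one period sum to $M+d-x_d$, where $x_d$ is taken at the start of the sweep. The time average is therefore $\bar y_0=(M+d)/P$ if the machine does not halt, and $\bar y_1=(M+d-1)/P$ if it does. ∎

## B Proofs of the Remaining Results

### B.1 Proof of Proposition 3.3

The function $a^c$ of Lemma 5.1, averaged over any lottery number, is non-increasing along records. It equals $\int_0^1\mathbf 1\{a^c>u\}\,du$, a mixture of plans. Each cohort's rates thus lie in $\mathcal B(\mathcal H)$. By (1), each coordinate of the rates averaged over $T$ rounds is within $2/(\delta T)$ of an average of such points. The set $\mathcal B(\mathcal H)$ is closed and convex. ∎

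### B.2 Proof of Corollary 3.4

Since $a^*$ is a threshold policy, $\widehat G_j^*-\kappa_0\beta_j^*=\widehat\Delta_j(\beta_j^*)$. The first claim is then Theorem 3.2(b). The second follows from (6), because every point of $\mathcal K$ has $\widehat G_j\le\int_0^{\beta_j}Q_j$. MaxUtil selects only scores above $\kappa>\kappa_0$, so it has $\widehat\Delta_j(\beta_j^*)\ge0$. ∎

### B.3 Proof of Corollary 3.5

The rule in (b) is regular. Indeed, the constant policy $a\equiv\min\{\varepsilon,\frac12\}$ is feasible, and its rates lie in the interior of $\mathcal K$.

For (a), (b) and (d), take a benchmark as described and put $G'_j=(G_j-\varepsilon)_+$. Then $(\beta,G')$ satisfies the constraints of the rule, and its objective is at most $\varepsilon$ below that of the benchmark. Apply Theorem 3.2(c). By Theorem 3.2(b), passing from $\widehat G^*$ to $G^\infty$ changes the utility and each outcome by at most another $\varepsilon$.

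For (c), condition (S2) with $v<0$ gives $|Z_j-\mathbb E_j[Y]|\le\varepsilon$. We have $\widehat G_j^*=\theta^*Z_j$ for some $\theta^*\in[0,1]$. So $|G_j^\infty-\theta^*\mathbb E_j[Y]|\le2\varepsilon$, which gives the first claim.

Now let a benchmark have $G_j=\theta\,\mathbb E_j[Y]$, and put $G'_j=(\theta-2\varepsilon/\underline Z)_+\,Z_j$. Then $(\beta,G')$ satisfies the constraint of EqOpt, and
$$G_j-\varepsilon-2\varepsilon/\underline Z\ \le\ G'_j\ \le\ (G_j-\varepsilon)_+ .$$
By Theorem 3.2(b) and (c), the loss in utility is at most $2\varepsilon+2\varepsilon/\underline Z\le4\varepsilon/\underline Z$. ∎

### B.4 Proof of Proposition 4.1

Below, $C$ denotes constants that depend only on $F$ and the $\pi_j$.

In any round, the pairs $(\omega,K)$ of the $N$ members of a group are independent, with the law of Section 2.1. Define $\mathcal K_N$ like $\mathcal K$, using the empirical distributions of $s(R_K)$.

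The support function of $\mathcal K$ in direction $(-\mu,\lambda)$ is $\sum_j\mathbb E_j(\lambda_js-\mu_j)_+$. Each integrand has total variation at most $|\lambda_j|$ on $[0,1]$. The Hausdorff distance $\chi$ between $\mathcal K$ and $\mathcal K_N$ is therefore at most the sum of the Kolmogorov distances between empirical and true distributions. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb E\chi\le C/\sqrt N$.

Let $F$ be finite at $z^\circ$, where $\mathcal K$ contains the ball of radius $\varrho$ around $z^\circ$. Suppose $\chi\le\varrho$, and put
$$z=(1-\chi/\varrho)\,z^*+(\chi/\varrho)\,z^\circ .$$
Then $\mathcal K$ contains the ball of radius $\chi$ around $z$. Comparing support functions gives $z\in\mathcal K_N$. By concavity, $F(z)\ge F(z^*)-C\chi$.

The proof of Lemma 5.3 applies to the empirical population and $\mathcal K_N$. Together with (2), it gives
$$\ell(\beta^t,\widehat G^t)\ge\ell(z^*)-C\chi .$$
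Since $\ell$ is bounded on $[0,1]^{2J}$, this also holds for $\chi>\varrho$ after enlarging $C$.

Lemma 5.1 holds for expected totals, since a member's delay $d_k$ still depends on their own type only through $R_k$. The derivation of (4) now gives
$$\frac1T\sum_{c=1}^T\mathbb E_j\big[\,|r_j|\,|a^c-a^*|\,\big]\le C\Big(\frac1{\delta T}+\frac1{\sqrt N}\Big).$$
The density bound gives $\Pr_j(|r_j|\le u)\le Cu$. Average (5) over $c$ and optimize $u$ to get
$$\frac1T\sum_{c=1}^Te_c\le C\Big(\frac1{\delta T}+\frac1{\sqrt N}\Big)^{1/2}.$$
The claim follows from (1) when $\delta T\ge1$, and is trivial otherwise. ∎

### B.5 Proof of Proposition 4.2

Add the tests $\pm\mathbf 1_S\,\phi_l(\xi)$, for $S\in\mathcal S$, to the algorithm of Theorem 3.1(b). The function $A_i$ now depends on $X_1$ as well as $\xi$. Since $X_1$ is constant along a record, $\xi_i$ is still non-increasing, and the rest of the proof is unchanged.

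The proof of Lemma 6.1 then gives $|\mathbb E_j[(Y-s)\mathbf 1_S\mathbf 1\{s>v\}]|\le\varepsilon$ for all $v$. Apply Theorem 3.2(a) with $f(\omega,k)=\mathbf 1_S\,(Y_k-\kappa_0)$. ∎
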